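\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newcommand{\one}{\mathbf{1}}
\newcommand{\vol}{\operatorname{vol}}

\title{Majority-based Preference Diffusion on Regular Expanders:\\ A Short Proof}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider a network of $n$ nodes, each of which ranks $\alpha$ alternatives.
In every round, each node draws a random pair of alternatives, and swaps them if
they are adjacent in its ranking and most of its neighbors order them the other
way. Zehmakan showed the following for constant $\alpha$ and $\epsilon$: on a
regular graph whose second absolute normalized eigenvalue $\lambda$ is small
enough in terms of these constants, an order that initially wins every pairwise
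comparison by more than $\epsilon n$ votes is adopted by all nodes in
$\mathcal{O}(\log n)$ rounds with high probability.

We give a short, self-contained proof of this theorem. A deterministic induction
shows that half of the margin $\epsilon n$ survives forever. The total number of
inversions then contracts in expectation in every round, and Markov's inequality
finishes the argument. The constants are explicit: if
$\lambda\le\epsilon^{3/2}/(4\alpha)$, then $\lceil\alpha^4\log(\alpha n)\rceil$
rounds suffice with probability at least $1-1/n$.
\end{abstract}

\section{Introduction}

People revise their views after talking to those around them. Since each person
hears from only a small part of the population, a view with broad support need
not prevail: a tightly knit minority can hold out, and a well-placed one can take
over. Models of opinion diffusion help to explain which networks prevent such
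outcomes.

In these models the population is a graph, and each node repeatedly adjusts its
opinion to those of its neighbors. When the opinions are rankings, a natural rule
is to follow the local majority on one adjacent pair of alternatives at a time.
This is the Preference Diffusion model of Farnoud Hassanzadeh et
al.~\cite{farnoud} and Brill et al.~\cite{brill}.

Two basic questions are whether the ranking favored by the population spreads to
everyone, and how long this takes. Zehmakan~\cite[Theorem~3.5]{source} answered
both for regular graphs with sufficiently strong expansion: a ranking with a
linear lead on every pair takes over in logarithmically many rounds, with high
probability. This is the main technical theorem of~\cite{source}, and our aim is
to give it a simple proof.

\subsection{Preliminaries}

\textbf{Graph Definitions.}
Throughout, $G=(V,E)$ is a simple, connected, undirected graph on $n\ge2$ nodes.
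The set of neighbors of $v$ is $\Gamma(v)$, and $d(v):=|\Gamma(v)|$. We write
$\one_S$ for the indicator vector of $S\subseteq V$, and $\one[\cdot]$ for the
indicator of a statement.

\medskip\noindent\textbf{Expansion.}
Let $A$ and $D$ be the adjacency and degree matrices of $G$. If
$1=\lambda_1\ge\dots\ge\lambda_n$ are the eigenvalues of $M:=D^{-1/2}AD^{-1/2}$,
we put $\lambda(G):=\max_{i\ge2}|\lambda_i|$. For a $d$-regular graph, $M=A/d$ is
symmetric and fixes $\one_V$. Hence $\|Mx\|\le\lambda(G)\|x\|$ in the Euclidean
norm whenever $x$ is orthogonal to $\one_V$.

\medskip\noindent\textbf{Preference Diffusion Model.}
There are $\alpha\ge2$ alternatives, which form $r:=\binom{\alpha}{2}$ pairs. A
\emph{profile} gives each node a strict linear order of the alternatives. A node
\emph{updates} by drawing one of the $r$ pairs uniformly at random. It swaps the
two alternatives if they are adjacent in its order and more than half of its
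neighbors rank them the opposite way, and it does nothing otherwise. In a round
of the synchronous (SPD) model, all nodes update simultaneously. In a round of
the asynchronous (APD) model, one uniformly random node updates.

The profile after $t$ rounds is $\mathcal{P}_t$. We denote by $V^t_{ab}$ the set
of nodes that rank $a$ above $b$ in $\mathcal{P}_t$.

\medskip\noindent\textbf{Winning.}
An order \emph{wins within $t$ rounds} if every node holds it in $\mathcal{P}_t$.
No swap is possible after that. An alternative \emph{wins} if, from some round
on, every node ranks it first.

\medskip\noindent\textbf{Cost.}
A \emph{placement} selects a position in $\{1,\dots,\alpha\}$ at each node, and
pays $\alpha-k$ for each selection of position $k$. It is a \emph{solution} if an
alternative that starts in these positions wins with probability one, however the
others are arranged. The least total cost of a solution is $\mathcal{MC}(G)$.

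\medskip\noindent\textbf{Condorcet Order.}
For $\epsilon>0$, an order $\succ$ is \emph{$\epsilon$-Condorcet} in
$\mathcal{P}_t$ if $|V^t_{ab}|>|V^t_{ba}|+\epsilon n$ whenever $a\succ b$.
Equivalently, $|V^t_{ba}|<(1-\epsilon)n/2$ whenever $a\succ b$. This forces
$\epsilon<1$.

\medskip\noindent\textbf{Assumptions.}
We always take $0<\epsilon<1$. Logarithms are natural, and \emph{with high
probability} (w.h.p.) means with probability tending to one as $n\to\infty$.

\subsection{Our Contribution}

We reprove Theorem~3.5 of~\cite{source}. It states that, for constant $\alpha$
and $\epsilon$, an initially $\epsilon$-Condorcet order wins the SPD process in
$\mathcal{O}(\log n)$ rounds w.h.p.\ on every regular graph with
$\lambda(G)\le\beta$. Here $\beta>0$ is a sufficiently small constant, which
in~\cite{source} is chosen in terms of $\epsilon$ and $\alpha$.

The difficulty is that expansion helps only while every pairwise margin is large,
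and a margin can shrink during the process. The argument in~\cite{source} groups
the rounds into phases of length $r$, and bounds the loss of margin inside a
phase by induction. One Chernoff bound shows that many nodes happen to carry out
Bubble sort during the phase, and a second shows that the margins have recovered
by its end. This is iterated until $(\log\log n)^2$ dissenting nodes remain, and
a separate gambler's ruin argument deals with those.

Our proof rests on the observation that the margins never have to recover. For a
given pair, we count the nodes that have \emph{ever} ordered it wrongly. This
number stays below $(1/2-\epsilon/4)n$ in every execution, by a one-line
induction. Since there is then no failure event to control, it is enough to
compute the expected change of the number of inversions in a single round. Thus
the phases, the sorting schedule, both Chernoff bounds and the separate final
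stage all disappear. We use no result of~\cite{source}, and our only outside
tools are the spectral theorem and Markov's inequality.

No strength is lost. The proof of Proposition~3.4 in~\cite{source} requires
$\beta\le\sqrt{g}\,\epsilon/(4\alpha)$ for a constant
$g<\epsilon/\alpha^{\alpha^2}$, while we may take
$\beta=\sqrt{\epsilon}\,\epsilon/(4\alpha)$. Under this bound on $\lambda(G)$, we
also allow $\alpha$ and $\epsilon$ to depend on $n$.

\subsection{Related Work}

The model was analyzed on complete graphs in~\cite{farnoud}, on directed graphs
in~\cite{brill}, and on undirected graphs in~\cite{source}. Bredereck et
al.~\cite{bredereck} studied related update rules for single-peaked rankings. The
argument in~\cite{source} is the only earlier proof of the theorem that we know.

\emph{Why does expansion help?}
On an expander, a minority can dominate only few neighborhoods. This consequence
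of the expander mixing lemma underlies the results on majority dynamics of
Mossel, Neeman and Tamuz~\cite{mossel} and of Zehmakan~\cite{opinion}. Feldman et
al.~\cite{feldman} combined the mixing lemma with biased random walks to treat
asynchronous updates of binary opinions. Our Lemma~\ref{bad} is this standard
estimate with its standard proof, cf.~\cite[Theorem~9.2.4]{alon}
and~\cite[Lemma~3.3]{source}.

\emph{How far can a minority spread?}
Counting everyone who has ever held an opinion amounts to a comparison with
bootstrap percolation, in which adoption is irreversible. Such processes have
been studied on expanders~\cite{coja,target}. On random graphs, Holmgren,
Ju\v{s}kevi\v{c}ius and Kettle~\cite{holmgren} showed that subcritical majority
bootstrap percolation stops after little growth. Lemma~\ref{margin} brings this
viewpoint to rankings, one pair at a time. The plan of confining the errors to a
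range where expansion applies, and then showing progress within that range, is
also familiar from the decoding of expander codes~\cite{sipser}.

\emph{How is the time bounded?}
Our potential is the Kemeny score of the target order, that is, the sum of its
Kendall tau distances to the orders of the nodes. Kendall tau distances summed
over edges serve as a potential in~\cite{bredereck,source}. The step from
expected contraction to a time bound is the multiplicative drift argument of
Doerr, Johannsen and Winzen~\cite{djw}, in the tail-bound form of Doerr and
Goldberg~\cite{dg}.

\section{Expander Graphs}

The goal of this section is Theorem~\ref{main}. Lemma~\ref{bad} bounds the number
of neighborhoods that a minority can dominate. We use it once in
Lemma~\ref{margin}, to preserve the margins, and once in Proposition~\ref{drift},
to show progress.

Throughout the section, $G$ is $d$-regular and
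\[
  \lambda(G)\le\beta:=\frac{\epsilon^{3/2}}{4\alpha}.
\]
Call a set $S\subseteq V$ \emph{small} if $|S|\le(1/2-\epsilon/4)n$, and define
\[
  B(S):=\{v\in V:\ |\Gamma(v)\cap S|\ge d/2\}.
\]
Note that $S\subseteq S'$ implies $B(S)\subseteq B(S')$.

\begin{lemma}\label{bad}
Every small set $S$ satisfies $|B(S)|\le(\epsilon/\alpha^2)|S|$.
\end{lemma}

\begin{proof}
The vector $x:=\one_S-(|S|/n)\one_V$ is orthogonal to $\one_V$, and
$\|x\|^2=|S|(1-|S|/n)\le|S|$. For $v\in B(S)$ we have
$(Mx)_v=|\Gamma(v)\cap S|/d-|S|/n\ge\epsilon/4$. Hence
$(\epsilon/4)^2|B(S)|\le\|Mx\|^2\le\beta^2|S|$, which is the claim.
\end{proof}

Swapping two adjacent alternatives changes the relative order of no other pair.
So a node can come to rank $b$ above $a$ only by swapping this very pair, which
requires that more than half of its neighbors rank $b$ above $a$. In both models,
therefore,
\begin{equation}\label{step}
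  V^{t+1}_{ba}\setminus V^t_{ba}\ \subseteq\ B(V^t_{ba}).
\end{equation}

\begin{lemma}\label{margin}
Let $a,b$ be distinct alternatives with $|V^0_{ba}|\le(1-\epsilon)n/2$. In every
execution of the SPD or APD model, $V^t_{ba}$ is small for all $t\ge0$.
\end{lemma}

\begin{proof}
We show by induction that even $U_t:=V^0_{ba}\cup\dots\cup V^t_{ba}$ is small.
This holds for $t=0$. A node of $U_{t+1}\setminus U_0$ belongs to
$V^{s+1}_{ba}\setminus V^s_{ba}$ for some $s\le t$, so by~\eqref{step} it lies in
$B(V^s_{ba})\subseteq B(U_t)$. If $U_t$ is small, Lemma~\ref{bad} now gives
\[
  |U_{t+1}|\le|U_0|+|B(U_t)|
  \le\frac{(1-\epsilon)n}{2}+\frac{\epsilon}{\alpha^2}\cdot\frac n2
  \le\Bigl(\frac12-\frac\epsilon4\Bigr)n. \qedhere
\]
\end{proof}

Fix an order $\succ$. An \emph{inversion} in $\mathcal{P}_t$ is a triple
$(v,a,b)$ with $a\succ b$ and $v\in V^t_{ba}$. It is \emph{adjacent} if $v$ ranks
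$b$ immediately above $a$. Let
\[
  \Phi_t:=\sum_{a\succ b}|V^t_{ba}|
\]
be the number of inversions. Then $\succ$ wins within $t$ rounds exactly when
$\Phi_t=0$.

\begin{proposition}\label{drift}
If $\succ$ is $\epsilon$-Condorcet in $\mathcal{P}_0$, then in the SPD model
\[
  \mathbb{E}[\Phi_{t+1}\mid\mathcal{P}_t]\le\Bigl(1-\frac1{2r^2}\Bigr)\Phi_t
  \qquad\text{for all }t\ge0.
\]
\end{proposition}

\begin{proof}
Condition on $\mathcal{P}_t$. For a node $v$ and a pair $a\succ b$, let
$\Delta:=\one[v\in V^{t+1}_{ba}]-\one[v\in V^t_{ba}]$. This is zero unless $v$
draws $\{a,b\}$, which happens with probability $1/r$. When it does,
\begin{equation}\label{local}
  \Delta\le\one\bigl[v\in B(V^t_{ba})\bigr]
  -\one\bigl[(v,a,b)\text{ is an adjacent inversion in }\mathcal{P}_t\bigr].
\end{equation}
Indeed, if the triple is not an adjacent inversion, then~\eqref{local} follows
from~\eqref{step}. If it is one, then $\Delta\le0$. If in addition
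$v\notin B(V^t_{ba})$, then more than half of the neighbors of $v$ rank $a$ above
$b$, so $v$ swaps the pair and $\Delta=-1$.

We now sum over all triples. Every set $V^t_{ba}$ with $a\succ b$ is small by
Lemma~\ref{margin}. So by Lemma~\ref{bad}, the first indicators in~\eqref{local}
add up to at most $(\epsilon/\alpha^2)\Phi_t\le\Phi_t/(2r)$. The second
indicators add up to at least $\Phi_t/r$, because a node has at most $r$
inversions, and by transitivity a node with no adjacent inversion has none at
all. Therefore
\[
  \mathbb{E}[\Phi_{t+1}-\Phi_t\mid\mathcal{P}_t]
  \le\frac1r\Bigl(\frac{\Phi_t}{2r}-\frac{\Phi_t}{r}\Bigr)
  =-\frac{\Phi_t}{2r^2}. \qedhere
\]
\end{proof}

\begin{theorem}\label{main}
Let $G$ be a regular graph with $\lambda(G)\le\epsilon^{3/2}/(4\alpha)$, and let
$\succ$ be $\epsilon$-Condorcet in $\mathcal{P}_0$. In the SPD model, $\succ$
wins within $\lceil\alpha^4\log(\alpha n)\rceil$ rounds with probability at least
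$1-1/n$. In particular, for constant $\alpha$ it wins in $\mathcal{O}(\log n)$
rounds w.h.p.
\end{theorem}

\begin{proof}
Since $\Phi_0\le rn$, Markov's inequality and Proposition~\ref{drift} give
\[
  \mathbb{P}[\Phi_t\ge1]\le\mathbb{E}[\Phi_t]\le rn\,e^{-t/(2r^2)}.
\]
As $2r^2\le\alpha^4/2$, this is at most $rn/(\alpha n)^2\le1/n$ once
$t\ge\alpha^4\log(\alpha n)$.
\end{proof}

\noindent\textbf{Minimum Cost Solution.}
The cost bound that~\cite{source} infers from the theorem follows from
Lemma~\ref{margin} alone. Suppose that a placement selects the first position at
no more than $(1-\epsilon)n/2$ nodes. Let $b$ occupy the selected positions, and
put one fixed alternative $a\ne b$ first wherever $b$ is not first. Then
$|V^0_{ba}|\le(1-\epsilon)n/2$, so $V^t_{ba}$ is always small and $b$ cannot win.
Hence $\mathcal{MC}(G)>(1-\epsilon)(\alpha-1)n/2$ in both models, for every
regular graph with $\lambda(G)\le\beta$.

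\medskip\noindent\textbf{Conditions.}
Extensions to asynchronous updates, and to irregular graphs with degree-weighted
margins, are suggested without proof in~\cite{source}. Appendix~\ref{conditions}
obtains both from the argument above. It also shows that $\beta$ has to depend on
$\epsilon$. The proof of Theorem~\ref{main} does not use the appendix.

\section{Future Work}

\textbf{Required Expansion.}
The condition $\lambda(G)\le\epsilon^{3/2}/(4\alpha)$ is sufficient, and the
example in Appendix~\ref{conditions} shows that any valid threshold is
$\mathcal{O}(\epsilon)$. We do not know the right power of $\epsilon$, or whether
the threshold must depend on $\alpha$.

\medskip\noindent\textbf{Convergence Time.}
For constant degree, $\Omega(\log n)$ rounds can be necessary~\cite{source}. We
have not tried to optimize the factor $\alpha^4$ in Theorem~\ref{main}.

\appendix
\section{Conditions of Theorem~\ref{main}}\label{conditions}

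\textbf{Asynchronous Model.}
Keep the assumptions of Theorem~\ref{main} on $G$ and $\mathcal{P}_0$. In the APD
model, a given node updates and draws a given pair with probability $1/(rn)$
instead of $1/r$. Nothing else changes in the proof of Proposition~\ref{drift},
so the contraction factor becomes $1-1/(2r^2n)$. Hence $\succ$ wins within
$\lceil n\alpha^4\log(\alpha n)\rceil$ rounds with probability at least $1-1/n$.

\medskip\noindent\textbf{Irregular Graphs.}
Put $\vol(S):=\sum_{v\in S}d(v)$. Let $G$ be any connected graph with
$\lambda(G)\le\epsilon^{3/2}/(4\alpha)$, and assume that
$\vol(V^0_{ba})\le(1-\epsilon)\vol(V)/2$ whenever $a\succ b$. Define $B(S)$ with
the threshold $d(v)/2$, and call $S$ small if
$\vol(S)\le(1/2-\epsilon/4)\vol(V)$.

The matrix $W:=D^{-1}A$ is similar to $M$, fixes $\one_V$, and is self-adjoint
for the inner product $\langle x,y\rangle:=\sum_v d(v)x_vy_v$. For small $S$, the
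vector $x:=\one_S-(\vol(S)/\vol(V))\one_V$ satisfies $\langle x,\one_V\rangle=0$
and $\langle x,x\rangle\le\vol(S)$, and $(Wx)_v\ge\epsilon/4$ on $B(S)$. As in
Lemma~\ref{bad}, this gives $\vol(B(S))\le(\epsilon/\alpha^2)\vol(S)$.

The proof of Lemma~\ref{margin} now applies with volumes in place of sizes. So
does that of Proposition~\ref{drift}, if each triple $(v,a,b)$ is counted with
weight $d(v)$. The weighted potential is a nonnegative integer and starts at no
more than $rn^2$. Hence, in the SPD model, $\succ$ wins within
$\lceil2\alpha^4\log(\alpha n)\rceil$ rounds, except with probability at most
$rn^2/(\alpha n)^4\le1/n$.

\medskip\noindent\textbf{Dependence of $\beta$ on $\epsilon$.}
Let $\ell=2k+1\ge7$ and $s\ge1$. Split $n=\ell s$ nodes into classes
$0,1,\dots,2k$ of size $s$. Join two distinct nodes unless their classes differ
by $\pm1$ modulo $\ell$. This graph is regular of degree $d=(\ell-2)s-1$. Its
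adjacency matrix is $J-I-C$, where $J$ is the all-ones matrix and $C$ is the
adjacency matrix of a $2s$-regular graph. Since $J$ vanishes on vectors
orthogonal to $\one_V$, we get $\lambda(G)\le(2s+1)/d\le3/(\ell-3)$.

Give the order $\succ$ to the $k+1$ even classes, and its reverse to the $k$ odd
classes. Then $\succ$ is $\epsilon$-Condorcet for every $\epsilon<1/\ell$. A node
in an odd class has no neighbors in two of the even classes, and a node in an
even class has no neighbors in at least one odd class. So every node disagrees
with at most $(k-1)s\le d/2$ of its neighbors, and no swap ever occurs. As $s$ is
arbitrary, the conclusion of Theorem~\ref{main} fails on arbitrarily large
regular graphs with $\lambda(G)=\mathcal{O}(\epsilon)$.

\end{document}
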